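# Exponential and optimal congestion for the Cordovil–Moreira paths on spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fehrenbach and Rüschendorf analysed the edge exchange chain on the spanning trees of a graph with $n$ vertices and $m$ edges. They built a multicommodity flow from the recursive paths of Cordovil and Moreira and stated that its congestion is at most $2n^2m$. We show that this flow has congestion $e^{\Omega(n)}$ on a family of simple planar graphs of maximum degree four. Their canonical paths fail in the same way on planar multigraphs. At each vertex of degree three the recursion has to order two exchanges. Our lower bound for the flow holds for every rule that chooses this order from an unlabelled coloured neighbourhood of bounded radius and an independent coin. We then give a non-local rule with congestion at most $2(n-1)^2m$ for all edge weights simultaneously. In the worst case no weight-independent flow does better. The mixing time bounds of Fehrenbach and Rüschendorf remain valid.

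**Keywords:** spanning trees, Markov chain, multicommodity flow, canonical paths, congestion, lower bound, symmetric exchange

## 1 Introduction

A random spanning tree can be generated by repeatedly exchanging one edge for another. Let $G=(V,E)$ be a connected loop-free graph with $n\ge2$ vertices and $m$ edges. Parallel edges are allowed. Positive edge weights $\omega_e$ define a distribution $\pi(X)\propto\prod_{e\in X}\omega_e$ on the set $\mathrm{ST}(G)$ of spanning trees. The edge exchange chain moves from a tree $B$ to a tree $C$ with $|B\oplus C|=2$ with probability

$$P(B,C)=\frac{\min\{1,\pi(C)/\pi(B)\}}{2(n-1)m},\tag{1.1}$$

and otherwise stays at $B$.

A *flow* $F$ assigns to each ordered pair $X,Y$ of trees a probability distribution $f_{XY}$ on the paths from $X$ to $Y$. If each $f_{XY}$ is carried by one path, one speaks of *canonical paths*. The *congestion* of $F$ is

$$\varrho(F)=\max_{(B,C)}\frac1{\pi(B)P(B,C)}\sum_{X,Y}\pi(X)\pi(Y)\sum_{p\ni(B,C)}f_{XY}(p)\,|p|.\tag{1.2}$$

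By Diaconis and Stroock (1991) and Sinclair (1992), the mixing time satisfies

$$\tau(\varepsilon)\le\varrho(F)\,(\log\hat\pi^{-1}+\log\varepsilon^{-1}),\qquad \hat\pi=\min_X\pi(X).\tag{1.3}$$

The usual way to bound (1.2) goes back to Jerrum and Sinclair (1989). A tree $B$ on a shortest path from $X$ to $Y$ is coded by $\bar B=X\oplus Y\oplus B$. If $\bar B$ is a spanning tree, then $\pi(X)\pi(Y)=\pi(B)\pi(\bar B)$. It remains to show that few paths through one transition have the same code.

Shortest paths whose codes are all spanning trees were found independently by Wiedemann (1984), Kajitani, Ueno, and Miyano (1988), and Cordovil and Moreira (1993). Bérczi, Mátravölgyi, and Schwarcz (2023) extended their existence to regular matroids. These results do not say how the paths overlap.

Jerrum (1998) proposed the Cordovil–Moreira paths as canonical paths, and Fehrenbach and Rüschendorf (2005) took up the proposal. They defined a flow $F_G$ and canonical paths $\Gamma_G$. Their Theorems 3.2 and 4.2 imply that the paths with a given transition and a given code have total weight at most one. For unit weights they concluded that $\varrho(F_G)$ and $\varrho(\Gamma_G)$ are at most $2n^2m$.

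In this paper we show that these two theorems are false, and that on suitable planar graphs with unit weights

$$\varrho(F_G)\ge e^{cn}\qquad\text{and}\qquad\varrho(\Gamma_G)\ge e^{cn}.\tag{1.4}$$

The graphs for $F_G$ are simple, while those for $\Gamma_G$ have parallel edges.

The obstruction is not special to these two constructions. At each vertex of degree three the recursion replaces one exchange by two, and there are exactly two ways of doing so. We call a rule for this choice *local* if it uses only an independent coin and the isomorphism type of a coloured ball of bounded radius. In section 3 we prove that every local rule sends exponentially many paths with one code through one tree, however the vertices of the recursion are selected. Section 4 derives (1.4).

In section 5 we make the choice non-locally, by passing one sign per edge through the recursion. This gives two explicit shortest paths for each pair of trees. They do not depend on the weights, and the resulting flow satisfies

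$$\varrho\le2(n-1)^2m\qquad\text{for all edge weights.}\tag{1.5}$$

For flows that do not depend on the weights, the constant 2 is best possible. For arbitrary flows the order $n^2m$ is best possible, even with unit weights. To our knowledge this is the first correct realisation of Jerrum's proposal. Section 6 applies it to rooted forests and connected subgraphs.

These results concern flows, and we claim no new mixing time. Rapid mixing was proved by Feder and Mihail (1992). Bounds stronger than those given by (1.3) and (1.5) are due to Jerrum and Son (2002) and, with weights, to Anari, Oveis Gharan, and Rezaei (2016). Anari, Liu, Oveis Gharan, and Vinzant (2019) treat all matroids.

## 2 Splitting paths on spanning trees

A *state* of a graph $M$ is a spanning tree $Z$ whose complement $\bar Z$ is also a spanning tree. We regard it as a colouring of the edges with two colours. The set of states is $\Omega(M)$, and $M$ is *bispanning* if $\Omega(M)\neq\emptyset$. An *exchange* swaps the colours of two edges and leads to another state.

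If $M$ has $r+1$ vertices, a *reversal* of a state $X$ is a sequence of $r$ exchanges leading from $X$ to $\bar X$. Every edge takes part in exactly one of them.

For $X,Y\in\mathrm{ST}(G)$, the graph $M=(V,X\cup Y)/(X\cap Y)$ has the state $X\setminus Y$. Adding $X\cap Y$ to the states of a reversal gives a shortest path from $X$ to $Y$ whose codes are spanning trees. So it suffices to construct reversals.

A bispanning graph with $r\ge1$ has degree sum $4r$ and minimum degree at least two. Hence it has a vertex of degree two or three.

Let $v$ have degree three. In a state $Z$, two edges $a,b$ at $v$ have the same colour. We call them *major*, and we call the third edge $c$ *minor*. The *far end* of an edge at $v$ is its end other than $v$. To *split* $v$ means to delete $v$ and to join the far ends of $a,b$ by a new edge $f$ of their colour. This gives a graph $M_c$ with a state $Z'$. The map $Z\mapsto(c,Z')$ is a bijection

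$$\Omega(M)\longrightarrow\bigsqcup_{c\text{ at }v}\Omega(M_c).\tag{2.1}$$

Its inverse subdivides $f$ by $v$ and attaches $v$ to the other tree by $c$.

**Lemma 2.1** *Let $v$ have degree three. For every state $Z$ there is exactly one other state $Z^*$ that agrees with $Z$ on all edges not at $v$. It arises by exchanging the minor edge with one of the major edges.*

**Proof:** Let $T\in\{Z,\bar Z\}$ contain the major edges. Then $T-v$ has two components, and $\bar T-v$ is a spanning tree of $M-v$. To complete these to a state we must add to $T-v$ one edge from $v$ to each component, and give the third edge to the other tree. One component is reached only by a major edge. The other is reached by the second major edge and by the minor edge. So there are exactly two completions. $\square$

The edge at $v$ that keeps its colour is the *pivot* of $Z$. We have $Z^{**}=Z$, and $Z$ and $Z^*$ have the same pivot.

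**Construction of splitting paths:** Let $X\in\Omega(M)$. If $M$ has one vertex, the reversal is empty. Otherwise select a vertex $v$ of degree two or three.

If $v$ has degree two, its edges have different colours in every state. Construct a reversal in $M-v$ and insert the exchange of these two edges at some position.

If $v$ has degree three, split it and construct a reversal of $X'$ in $M_c$. Carry its states back to $M$ by (2.1). All steps remain exchanges, except the one in which $f$ is exchanged with some edge $d$. That step joins states $Z_0,Z_1$ with $Z_0\oplus Z_1=\{a,b,c,d\}$, so a *middle state* has to be inserted. One of the two resulting exchanges avoids $d$. By Lemma 2.1 there are exactly two possibilities:

$$\text{early lift: }\ Z_0\to Z_0^*\to Z_1,\qquad\qquad\text{late lift: }\ Z_0\to Z_1^*\to Z_1.\tag{2.2}$$

In the early lift, $d$ is exchanged second, with the pivot of $Z_0$. In the late lift, $d$ is exchanged first, with the pivot of $Z_1$.

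**Definition 2.2** *A local rule of radius $R$ is a function $\varphi$ from isomorphism types of rooted edge-coloured graphs to $[0,1]$. Each vertex $v$ has an independent uniform variable $\xi_v\in(0,1)$. When $v$ is split, $\varphi$ is evaluated on the ball of radius $R$ around $v$ in the current graph, coloured by the current starting state. The lift is early if $\xi_v<\varphi$, and late otherwise.*

*A selection is any way of choosing the vertices of the recursion and the insertion positions for vertices of degree two. It may be random and may depend on $M$, $X$ and all $\xi_v$.*

The flow $F_G$ of Fehrenbach and Rüschendorf selects a uniformly random vertex of minimum degree. Their paths $\Gamma_G$ select such a vertex by means of a numbering of $V$. When the major edges lie in $X$, their formula (3.3) prescribes the early lift.

They leave the case of major edges in $Y$ to symmetry. Interchanging $X$ and $Y$ and traversing the path backwards gives the late lift in that case. Interchanging $X$ and $Y$ and replacing each tree by its code gives the early lift. Both readings are local rules of radius one, and all our statements on $F_G$ and $\Gamma_G$ hold for both.

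Given a random reversal for each state of $M$, define the *load* of a state $B$ by

$$L(B)=\sum_{X\in\Omega(M)}\Pr(\text{the reversal of }X\text{ visits }B).\tag{2.3}$$

The average load is $r+1$. Theorems 3.2 and 4.2 of Fehrenbach and Rüschendorf assert that, for each edge $e$, the reversals that leave $B$ by exchanging $e$ have total weight one. Summing over $e\in B$ and adding the reversal that ends in $B$ would give $L(B)=r+1$ for every $B$.

**Remark:** The proof of their Theorem 3.2 uses that the major edges of $B$ at $v$ are also the major edges of the starting state. This fails when $B$ is a middle state. $\square$

## 3 Bounding the load of local rules from below

We construct graphs made of many small pieces. At one moment of the reversal, each of a linear number of pieces is in a state with a non-uniform distribution. States with this property are exponentially rare, so one of them has exponential load.

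A vertex set $U$ of a bispanning graph $M$ is *tight* if it induces $2|U|-2$ edges. Part (a) of the next lemma is standard; see Bérczi, Mátravölgyi, and Schwarcz (2023).

**Lemma 3.1** *Let $U$ be tight.*

*(a) $\Omega(M)=\Omega(M[U])\times\Omega(M/U)$. Every exchange has both or neither of its edges inside $U$.*

*Suppose further that $|U|\ge2$ and that a vertex $v\in U$ of degree three is split.*

*(b) The minor edge lies inside $U$, and at most one edge at $v$ leaves $U$. If an edge $s$ does, give the new edge $f$ the name $s$. Then $U-v$ is tight in $M_c$, and $M_c/(U-v)=M/U$. The lift does not change the sequence of exchanges outside $U$.*

*(c) If $s$ leaves $U$, the lift inserts the exchange of the other two edges at $v$ directly before (early) or directly after (late) the exchange of $s$. If no edge at $v$ leaves $U$, the lift acts on the exchanges inside $U$ as the same lift in $M[U]$.*

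**Proof:** Each tree has at most $|U|-1$ edges inside $U$, so both restrict to spanning trees of $M[U]$. Conversely, spanning trees of $M[U]$ and $M/U$ combine to a spanning tree of $M$. This proves (a).

It follows that $v$ has edges of both colours inside $U$. So the minor edge and at least one major edge lie inside $U$. The splitting lowers the number of inner edges by two and preserves the contracted graph.

If $s$ leaves $U$, then $s$ is the pivot of every state, because the two non-pivot edges form an exchange. If no edge at $v$ leaves $U$, then $f$ lies inside $U-v$, and by (a) so does its partner $d$. The statements on the lift now follow from (2.2). $\square$

To *substitute* a graph $H$ for a vertex $x$ means to replace $x$ by a copy of $H$ and to attach the edges at $x$ to vertices of this copy. If both graphs are bispanning, then so is the result, and the copy is tight.

**Construction of the graphs $G_N$:** Fix a radius $R$. Let $W$ be the wheel with hub $o$ and rim $w,u_1,t,u_2$ in cyclic order. We use four *types* $(H,w,s)$:

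- In three of them, $H=K_4$, $w$ is a fixed vertex, and $s$ is one of the three edges at $w$.
- In the fourth, $H=W$ and $s=wo$.

In each case $H$ is bispanning and has exactly three vertices of degree three other than $w$. Fix a type.

*Segments.* Let $x$ be a vertex of degree three with a marked edge. A *segment* is built at $x$ by three substitutions.

1. Substitute two parallel edges $g,g'$ for $x$. One end receives the marked edge and the other end receives the remaining two edges.
2. At the new vertex of degree three do the same, with $g$ as the marked edge. This gives parallel edges $h,h'$ and a vertex of degree three with edges $g,h,h'$.
3. Substitute $H$ for that vertex. Attach $g,h,h'$ to the three vertices of degree three other than $w$, by a fixed bijection that does not depend on $s$.

The edges of the segment are $g,g',h,h'$ and the edges of $H$. All new vertices have degree four, except $w$. We mark the edge $s$ at $w$.

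*The skeleton.* Start with $K_4$ and choose a marked edge at each vertex. At each of the four vertices build $2N$ successive segments, each at the vertex $w$ of its predecessor. The result is the *skeleton*. The vertices that replace one vertex of the initial $K_4$ form an *arm*. Within an arm, $H_j$ and $s_j$ denote the copies of $H$ and $s$ in segment $j$.

*Padding.* The last step hides the skeleton from the local rule. Draw $W$ with its rim on the outer face. For a rim vertex substitute a copy of $W$, attaching the two outer edges to $u_1,u_2$ and the inner edge to $t$. The new vertex $w$ has degree three and lies on the outer face. Repeat at this vertex until $R+1$ copies have been used. We call the resulting tight set a *tower*, and its vertex of degree three a *port*.

Let $Q$ be the wheel with towers at all four rim vertices. It is simple, planar and bispanning. Its four ports lie on the outer face, and all its other vertices have degree four. The graph $G_N$ arises by substituting $Q$ for every skeleton vertex of degree four, with one edge attached to each port.

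Steps 1–3 preserve planarity, because the three attached edges end on one face of the substituted graph. We attach the ports in the cyclic order of a plane drawing of the skeleton. Then $G_N$ is a simple planar bispanning graph of maximum degree four with $\Theta(N)$ vertices. Its four arms are tight.

The *tag* of a port is the restriction of the starting state $X$ to its tower. All towers are isomorphic, so tags lie in one finite set. If $X$ is uniform on $\Omega(G_N)$, Lemma 3.1(a) shows that the tags and the states of all pairs $g,g'$, all pairs $h,h'$ and all $H_j$ are independent and uniform.

**Lemma 3.2** *Fix a local rule of radius $R$ and a type. There is a distribution $\mu$ on $\Omega(H)$, independent of $N$, with the following property. Let $X$ be uniform on $\Omega(G_N)$. For each arm there are independent states $S_1,S_3,\dots,S_{2N-1}$ with distribution $\mu$, determined by $X$ and the $\xi_v$. For any selection, if this arm is the first to shrink to one vertex, then the reversal of $X$ visits a state whose restriction to $H_j$ is $S_j$ for every odd $j$.*

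**Proof:** *Order of the splittings.* A splitting lowers the degree of the far end of the minor edge by one and changes no other degree. By Lemma 3.1(b), this far end lies in every tight set that contains the split vertex and at least one other vertex.

Hence, until some arm has shrunk to one vertex, every arm has exactly one vertex of degree three, and all other vertices have degree four. The selection can only decide in which arm to work next. Within an arm the order of the vertices is determined by $X$. Once the vertex of degree three lies in a tight subset of the arm, it stays there until that subset has shrunk to one vertex.

Consider the arm that shrinks first. Its splittings alternate as follows. A skeleton vertex is split; we call this a *main splitting*. The vertex of degree three is then a port of an untouched copy of $Q$. This copy shrinks to one vertex, at which the next main splitting takes place.

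We follow only the exchanges of skeleton edges inside this arm. By Lemma 3.1(b), their order is not affected by lifts in other arms or inside copies of $Q$. When the copies of $Q$ are contracted, an early lift of a main splitting becomes the early lift in the skeleton, since its middle state still agrees with $Z_0$ away from $v$. The same holds for late lifts. So we may compute in the skeleton.

*Order of the exchanges.* The main splittings undo the segments $2N,2N-1,\dots,1$. In segment $j$ they first shrink $H_j$, starting at $w$, then remove $h,h'$, and finally remove $g,g'$. We call the last one the *closing* splitting of the segment. The lifts are performed in the opposite order.

The closing lift of segment 1 creates the first of the exchanges that we follow. By Lemma 3.1(c), the closing lift of segment $j+1$ puts $\{g,g'\}$ directly before or directly after the exchange of $s_j$. Each further lift of a segment inserts an exchange next to one of the same segment, or replaces one of these by two. This has two consequences:

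- The sequence of exchanges of a segment is determined by the colours of its edges and by its non-closing lifts.
- The exchanges of the segments $j+1,\dots,2N$ form an interval. This interval lies directly before the exchange of $s_j$ if the closing lift of segment $j+1$ is early, and directly after it otherwise.

Let $S_j$ be the state of $H_j$ just before the exchange of $s_j$ in the first case, and just after it in the second. At any exchange of segment $2N$, every $H_j$ with $j<2N$ is in the state $S_j$.

*Distribution.* The *data* of a segment are the colours of its edges, the tags of the ports at which these edges end, and the variables $\xi_v$ of its main splittings. The order of the vertices is a function of $X$, so these $\xi_v$ are independent, uniform and independent of $X$. Thus different segments have independent data.

Consider a main splitting other than the closing splitting of segment 1. The three edges at $v$ lead to three ports of untouched copies of $Q$. The ball of radius $R$ around $v$ lies within $v$ and these three towers. It is determined by the colours of the three edges and by the three tags. The ports belong to edges of the current segment, except that the closing splitting of segment $j+1$ also sees the far end of $s_j$.

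So $S_j$ is a function of the data of segments $j$ and $j+1$, and this function is the same for all $j$ and $N$. We use it to define $S_j$ in all four arms. For odd $j$ the $S_j$ are independent and identically distributed. $\square$

**Lemma 3.3** *For every local rule there is a type for which $\mu$ is not uniform.*

**Proof:** Suppose that $\mu$ is uniform for all four types. Fix $j$ and write $S=S_j$ and $s=s_j$.

Consider a main splitting whose major edges have colour $\kappa$ and lead to tags $\ell_1,\ell_2$, and whose minor edge leads to the tag $\ell_3$. Let $\varphi_\kappa(\ell_1,\ell_2,\ell_3)$ be the probability of the early lift. It is symmetric in $\ell_1,\ell_2$. Let $\psi_\kappa(\ell)$ be the average of $\varphi_\kappa(\ell,\cdot,\cdot)$. For an edge $e$ at $w$, let $\ell(e)$ be the tag at its far end.

In the closing splitting of segment $j+1$ the edge $s$ is major, and the other two tags belong to segment $j+1$. Given the data of segment $j$, that lift is therefore early with probability $\psi_\kappa(\ell(s))$, where $\kappa$ is the colour of $s$.

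*Step 1: each $\varphi_\kappa$ is identically 0 or identically 1.* Let $H=K_4$. Let $Z_0,Z_1$ be the states of $H_j$ in (2.2) for the splitting at $w$, and let $a_0,a_1$ be their pivots. They do not depend on the variable $\xi$ of this splitting.

The new edge $f$ is parallel to an edge $d$ of the triangle $H-w$, so $f$ is exchanged with $d$. The tree containing the major edges contains exactly one of the other two triangle edges. The pivot is the major edge whose far end is not on that triangle edge. From $Z_0$ to $Z_1$ the major edges change colour and these two triangle edges do not. Hence $a_0\ne a_1$.

In the early lift the three states have pivots $a_0,a_0,a_1$, and the second exchange is $\{a_0,d\}$. So $s$ is the pivot of $S$ exactly when $s=a_0$ and $S$ is the state before the exchange of $s$.

In the late lift the pivots are $a_0,a_1,a_1$, and the first exchange is $\{a_1,d\}$. So $s$ is the pivot of $S$ exactly when $s=a_1$ and $S$ is the state after the exchange of $s$.

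The exchanges of segment $j$ are the same function of its data for all three choices of $s$. Let $\kappa$ be the colour of the major edges at $w$, and let $\varphi$ be the probability of the early lift there. Summing over the three types gives

$$\sum_s\Pr(s\text{ is the pivot of }S)=\mathbb E\Big[\varphi\,\psi_\kappa(\ell(a_0))+(1-\varphi)\big(1-\psi_\kappa(\ell(a_1))\big)\Big].\tag{3.1}$$

By uniformity the left side is one. The integrand is at most one, so it always equals one. Every colour and every triple of tags occurs at $w$ with positive probability. Thus if $\varphi_\kappa\not\equiv0$, some tag $\ell$ has $\psi_\kappa(\ell)=1$. If $\varphi_\kappa\not\equiv1$, some tag $\ell'$ has $\psi_\kappa(\ell')=0$. Both together would give

$$1=\varphi_\kappa(\ell,\ell',\ell)=\varphi_\kappa(\ell',\ell,\ell)=0.$$

*Step 2: the two constants are equal.* Suppose that the lift is early exactly when the major edges lie in $X$. Then $S$ is taken before the exchange of $s$ if $s\in X$, and after it otherwise. So $s\in S$ always. With the colours interchanged, $s\notin S$ always. Either case contradicts uniformity.

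*Step 3: the wheel.* Let $H=W$, and suppose first that both constants are 1. We show that the state

$$Z=\{wu_1,\,wu_2,\,ot,\,tu_1\},\qquad\bar Z=\{wo,\,ou_1,\,ou_2,\,tu_2\},$$

never occurs as $S$.

Assume $S=Z$. In the early lift at $w$, the state before the exchange of $s$ is $Z_0^*$ if $s$ is the pivot, and $Z_0$ otherwise. Since $s=wo$ is minor in $Z$, it is not the pivot. So $Z=Z_0$, and $s$ is also minor in the starting state. Splitting $w$ therefore leaves the complete graph on $o,u_1,u_2,t$, with $f=u_1u_2$, and $o$ is split next. In the reversal of this complete graph, the state just before the exchange of $f$ is $\{f,ot,tu_1\}$. Its minor edge at $o$ is $ot$.

If $ot$ is minor at $o$ in the starting state, splitting $o$ creates an edge parallel to $f$, and these two edges are exchanged with each other. The state just before the exchange of $f$ is then the middle state of the lift at $o$. By Lemma 2.1, $ot$ is major in that state, a contradiction.

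Otherwise, splitting $o$ creates an edge parallel to $tu_1$ or $tu_2$, with which it is exchanged. The state just before the exchange of $f$ is then not the middle state. So it has the same minor edge at $o$ as the starting state, again a contradiction.

If both constants are 0, the same argument applies with "after" in place of "before" and $Z_1$ in place of $Z_0$. In both cases $\mu(Z)=0$, so $\mu$ is not uniform. $\square$

**Theorem 3.4** *For every local rule there are $c>0$ and simple planar bispanning graphs of maximum degree four, with arbitrarily large numbers $n$ of vertices, such that for every selection some state $B$ has load $L(B)\ge e^{cn}$.*

**Proof:** Take $G_N$ with a type from Lemma 3.3. Choose $A\subset\Omega(H)$ and $\delta>0$ with $\mu(A)=\alpha+2\delta$, where $\alpha=|A|/|\Omega(H)|$. Call a state of $G_N$ *biased* if, in some arm, its restriction to $H_j$ lies in $A$ for at least $(\alpha+\delta)N$ odd indices $j$. Put $\eta=4e^{-2\delta^2N}$.

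By the inequality of Hoeffding (1963), a sum of $N$ independent indicators exceeds its mean by $\delta N$ or more with probability at most $e^{-2\delta^2N}$. The same bound holds for the lower tail. So at most $\eta|\Omega(G_N)|$ states are biased.

Now let $X$ be uniform. With probability at least $1-\eta$, each of the four arms has $S_j\in A$ for at least $(\alpha+\delta)N$ odd $j$. By Lemma 3.2 the reversal then visits a biased state, whichever arm shrinks first. Hence

$$\sum_{B\text{ biased}}L(B)\ge(1-\eta)\,|\Omega(G_N)|.$$

Some state therefore has load at least $(1-\eta)/\eta$. Since $n=\Theta(N)$, the theorem follows. $\square$

**Remark:** For the rule that lifts early exactly when the major edges lie in $X$, a much smaller example suffices. Build each arm by repeating only step 1, $k$ times, always marking one of the two new edges, and omit the padding. Consider the exchange of the last pair in the arm that shrinks first. As in Step 2, at that moment the marked edges of the other $k-1$ pairs all lie in the current tree. This gives load at least $2^{k-3}$ on $4k+4$ vertices. $\square$

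## 4 Exponential congestion for the uniform distribution

Theorem 3.4 concerns paths with one particular code. To obtain a bound on (1.2), we modify the graph so that this code is represented by many spanning trees. The selection must not react to the modification.

Fix a local rule and a selection for every pair of trees in every graph. This defines a flow $F$ on every graph. We call the selection

- *pair-determined* if the distribution of the path from $X$ to $Y$ depends only on the coloured graph $(V,X\cup Y)$ and the names of its vertices;
- *invariant* if the distribution of the reversal depends only on the isomorphism type of the coloured graph $(V,X\cup Y)/(X\cap Y)$.

The selection of $F_G$ is invariant, and that of $\Gamma_G$ is pair-determined.

**Theorem 4.1** *Fix a local rule and let all edge weights be one. There is $c'>0$ such that $\varrho(F)\ge e^{c'n}$ holds for arbitrarily large $n$*

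*(a) on planar multigraphs of bounded degree, if the selection is pair-determined;*

*(b) on simple planar graphs of maximum degree four, if the selection is invariant.*

*In particular (a) applies to $\Gamma_G$ and (b) applies to $F_G$.*

**Proof:** Take a graph $M$ with $r+1$ vertices and a state $B$ with $L(B)\ge e^{cr}$ from Theorem 3.4. Fix an integer $k\ge16/c^2$. In case (a), obtain $G$ by replacing each edge of $\bar B$ by $k$ parallel edges. In case (b), replace each edge of $B$ by a path of $k$ edges.

In both cases a spanning tree $T$ of $M$ corresponds to $k^{|B\setminus T|}$ spanning trees of $G$. In particular $B$ corresponds to a single tree $\hat B$. Sorting the trees $T$ by $i=|T\cap B|$ gives

$$|\mathrm{ST}(G)|\le\sum_{i=0}^r\binom ri^2k^{r-i}\le k^r\big(1+k^{-1/2}\big)^{2r}\le k^re^{cr/2}.\tag{4.1}$$

Each pair $(X,\bar X)$ of complementary states corresponds to $k^r$ ordered pairs of trees of $G$. In case (a) the union of such a pair is $M$, with the same vertex names. In case (b) it becomes $M$ when the common edges are contracted. By the assumption on the selection, the path of each such pair visits $\hat B$ with the same probability as the reversal of $X$ visits $B$.

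We discard the pairs with $X=\bar B$, whose paths end in $\hat B$. The paths that leave $\hat B$ then have total weight at least $k^r(L(B)-1)$. Since $\sum_CP(\hat B,C)\le1$, formulas (1.2) and (4.1) yield

$$\varrho(F)\ge\frac1{\pi(\hat B)}\cdot\frac{k^r(L(B)-1)}{|\mathrm{ST}(G)|^2}\ge(e^{cr}-1)\,e^{-cr/2}.$$

The graph $G$ has at most $kr+1$ vertices and has the stated properties. $\square$

## 5 Canonical paths with signs

A lift inserts a middle state either before or after the exchange of $d$. The state on the other side of that exchange is unaffected. We therefore let each edge record only one side, and we choose the lift that preserves the side recorded by $d$.

In a *signed reversal* each edge has a sign, and the two edges of every exchange have opposite signs. An edge with sign $+$ *records* the state just before its exchange. An edge with sign $-$ records the state just after it.

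**Construction of the signed reversals $p(X,\sigma)$:** Let the vertices and edges of $M$ be numbered, and let $X\in\Omega(M)$ and $\sigma\in\{+,-\}$. If $M$ has one vertex, the reversal is empty. Otherwise let $v$ be the first vertex of degree at most three. It does not depend on $X$.

Suppose $v$ has degree two, with edges $g<g'$. Exchange these edges first, giving $g$ the sign $\sigma$ and $g'$ the sign $-\sigma$. Then follow $p(X',\sigma)$, where $X'$ is the restriction of $X$ to $M-v$.

Suppose $v$ has degree three. Split it, give $f$ the number of the minor edge, and construct $p(X',\sigma)$. Let $\theta$ be the sign of $f$, so that its partner $d$ has sign $-\theta$. Take the early lift if $\theta=+$ and the late lift if $\theta=-$. Edges not at $v$ keep their signs. The edge at $v$ that is exchanged with $d$ gets the sign $\theta$. Of the other two edges at $v$, the one with the smaller number gets $\theta$ and the other gets $-\theta$.

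This gives a signed reversal in polynomial time. For each edge $e$ put

$$\Phi_e(X,\sigma)=\big(\text{state recorded by }e,\ \text{sign of }e\big)\quad\text{in }p(X,\sigma).$$

**Theorem 5.1** *For every bispanning graph $M$ and every edge $e$, the map $\Phi_e$ is a permutation of $\Omega(M)\times\{+,-\}$.*

**Proof:** We use induction on the number of vertices. For one vertex there is nothing to prove.

Let $v$ have degree two, so that $\Omega(M)=\Omega(M-v)\times\{g,g'\}$. For $e\notin\{g,g'\}$, the map $\Phi_e$ is the product of the corresponding permutation for $M-v$ and the swap of $g$ and $g'$. For $e\in\{g,g'\}$, the sign of $e$ determines $\sigma$. The recorded state is $X$ or $X\oplus\{g,g'\}$ according to this sign. So $\Phi_e$ is injective.

Let $v$ have degree three, and suppose first that $e$ is not at $v$. Then $e$ never records the middle state. This is clear if $e\ne d$. In an early lift $d$ has sign $-$ and records $Z_1$, and in a late lift $d$ has sign $+$ and records $Z_0$. Under the bijection (2.1), $\Phi_e$ is therefore the disjoint union of the corresponding permutations for the graphs $M_c$.

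Now let $e$ be at $v$. Under (2.1), the permutations $\Phi_f$ of the graphs $M_c$ combine to a permutation $\Psi$ of $\Omega(M)\times\{+,-\}$. Write $\Psi(X,\sigma)=(Z,\theta)$. The lift is

$$Z\to Z^*\to Z_1\quad\text{if }\theta=+,\qquad\qquad Z_0\to Z^*\to Z\quad\text{if }\theta=-.$$

In both cases $d$ is exchanged with the pivot of $Z$. Reading off the recorded states gives $\Phi_e=J_e\circ\Psi$, where

$$J_e(Z,\theta)=\begin{cases}(Z^*,\theta)&\text{if }e\text{ is the pivot of }Z,\\(Z,\theta)&\text{if }e\text{ is the smaller non-pivot edge at }v,\\(Z^*,-\theta)&\text{if }e\text{ is the larger non-pivot edge at }v.\end{cases}\tag{5.1}$$

The states $Z$ and $Z^*$ have the same pivot, so they fall under the same case of (5.1). Hence $J_e$ is an involution, and $\Phi_e$ is a permutation. $\square$

**Corollary 5.2** *Let $M$ have $r+1$ vertices. Each transition $(B,C)$ occurs in $p(X,\sigma)$ for at most two pairs $(X,\sigma)$. If $\sigma$ is chosen uniformly, every state has load exactly $r+1$.*

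**Proof:** If $p(X,\sigma)$ uses $(B,C)$, then $\Phi_e(X,\sigma)=(B,+)$ for one of the two edges $e\in B\oplus C$. Each of these two equations has exactly one solution.

Every departure from $B$ has exactly one edge with sign $+$, and each of the $2r$ edges accounts for exactly one departure. Two more pairs $(X,\sigma)$ give reversals that end in $B$. So $L(B)=(2r+2)/2$. $\square$

Now let $G$ be any connected graph, with a fixed numbering. In $(V,X\cup Y)/(X\cap Y)$ the edges keep their numbers, and each vertex gets the least number of the vertices contracted into it. Let $F^\pm$ be the flow that gives weight $\frac12$ to each of the two paths defined by $p(X\setminus Y,\pm)$. Let $\Gamma^+$ be the system of canonical paths with $\sigma=+$.

**Theorem 5.3** *For every connected graph and all positive edge weights,*

$$\varrho(F^\pm)\le2(n-1)^2m\qquad\text{and}\qquad\varrho(\Gamma^+)\le4(n-1)^2m.$$

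**Proof:** Fix a transition $(B,C)$. If a path from $X$ to $Y$ uses it, then $\bar B=X\oplus Y\oplus B$ is a spanning tree with $B\cup\bar B=X\cup Y$ and $B\cap\bar B=X\cap Y$. So $\bar B$ determines the numbered contracted graph, and $\pi(X)\pi(Y)=\pi(B)\pi(\bar B)$. By Corollary 5.2, the paths of $F^\pm$ through $(B,C)$ with a given code have total weight at most one. Therefore

$$\sum_{X,Y}\pi(X)\pi(Y)\sum_{p\ni(B,C)}f_{XY}(p)\le\pi(B)\sum_{\bar B}\pi(\bar B)\le\pi(B).$$

Using the code of $C$ bounds the same sum by $\pi(C)$. By (1.1) we have $\pi(B)P(B,C)=\min\{\pi(B),\pi(C)\}/(2(n-1)m)$. All paths have length at most $n-1$, and the first bound follows. In $\Gamma^+$ the weight of each path is at most doubled. $\square$

The next result shows that Theorem 5.3 is sharp. Its proof is the usual comparison of total path length with total capacity.

**Proposition 5.4**

*(a) Let $G$ be a path on $n$ vertices with every edge doubled. Every fixed flow $F$ satisfies $\sup_\omega\varrho(F)\ge2(n-1)^2m$.*

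*(b) For $2n\le m\le n^2/8$ there is a simple graph with $n$ vertices and $m$ edges on which, for unit weights, every flow has $\varrho(F)\ge\frac49\lfloor n/4\rfloor(n-1)m$.*

**Proof:** (a) Put $r=n-1$. The trees form an $r$-dimensional cube with $r2^r$ directed transitions. There are $2^r$ ordered pairs of complementary trees, and each path between such a pair uses at least $r$ different transitions. So these paths put total weight at least one on some transition $(B,C)$.

Every complementary pair has probability $\pi(B)\pi(E\setminus B)$. Hence $\varrho(F)\ge2r^2m\,\pi(E\setminus B)$. Now let the weights on $E\setminus B$ tend to infinity.

(b) Put $k=\lfloor n/4\rfloor$. Take a connected simple graph with $n-2k$ vertices and $m-3k$ edges, which exists in the given range. Attach $k$ triangles to it, each at a single vertex.

Let $D$ be the number of these triangles on which two independent uniform trees differ. Then $\mathbb ED=2k/3$. A path between the two trees has length at least $D$ and uses at least $D$ different transitions inside the triangles. Every tree has $2k$ such transitions, so the sum of $\pi(B)P(B,C)$ over all of them is $k/((n-1)m)$. It follows that

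$$\varrho(F)\ge\frac{(n-1)m}{k}\,\mathbb ED^2\ge\frac49\,k(n-1)m.\qquad\square$$

**Remark:** The coding for $\Gamma^+$ is at most two-to-one. We do not know whether one path per pair can always be chosen so that the coding is injective. $\square$

## 6 Rooted forests and connected subgraphs

Fehrenbach and Rüschendorf represent rooted forests by the spanning trees of a graph $G'$ with an added root vertex. They represent connected spanning subgraphs, each with a chosen spanning tree, by the spanning trees of a subdivision $G''$. Their mixing bounds for the corresponding chains with parameter $\lambda>0$, Theorems 5.5 and 6.3, rest on their Theorem 4.2. Theorem 5.3 above restores both bounds and removes their leading factor $\lambda'=\max\{\lambda,\lambda^{-1}\}$.

**Corollary 6.1** *Let $n$ and $m$ be the numbers of vertices and edges of $G'$ or $G''$, respectively. For both chains and all $\lambda>0$, the flow $F^\pm$ has congestion at most $2(n-1)^2m$, and*

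$$\tau_\lambda(\varepsilon)\le2(n-1)^2m\,\big(n\log(m\lambda')+\log\varepsilon^{-1}\big).$$

**Proof:** Both chains have the form (1.1). In $G'$ the edges at the root have weight $\lambda$. In $G''$ one designated half of each subdivided edge has weight $\lambda$. All other weights are one. A tree has $n-1$ edges, so $\hat\pi^{-1}\le(m\lambda')^{n-1}$. Now apply Theorem 5.3 and (1.3). $\square$
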